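# The Sample Complexity of Simple Hypothesis Testing with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding between two known distributions $P$ and $Q$ is a basic problem of statistical learning. With unlimited memory, its sample complexity is governed by the Hellinger distance. This paper determines the sample complexity for a one-pass tester that keeps one of $w$ states between samples. Let $\mu=(P+Q)/2$, $r=dP/d\mu-1$ and $D(\tau)=\int_{|r|\ge\tau}r^2d\mu$. For every pair with $0<D(0)\le1/2$, we show that error probability $\delta$ requires, and is attained with,

$$
\Theta\left(\frac{\log(1/\delta)}{\sup_{0<\tau\le1}\min\{1,\;w\tau/\log(1/\delta)\}\,D(\tau)}\right)
$$

samples, provided that $w\ge C(\log(1/\delta)+\log^2(1/D(0)))$. All constants are universal. For coins of bias $\pm\varepsilon$, the formula becomes $\Theta(\varepsilon^{-2}\log(1/\delta)+w^{-1}\varepsilon^{-3}\log^2(1/\delta))$. Earlier work determined the number of memory bits for the coin problem up to a constant factor. We determine it up to an additive constant in the regime of polynomial width. The optimal tester is a stochastically rounded accumulator whose grid is refined according to a B-spline subdivision schedule.

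## 1 Introduction

The likelihood ratio test adds up the evidence carried by the samples and compares the sum with a threshold. If each sample carries little evidence, the sum must be stored at high precision. A tester with fewer bits loses part of the evidence and has to compensate with more data. We ask how much more.

The question goes back to Cover (1969), who showed that four states and a time-dependent rule suffice to distinguish two coins in the limit. Cover et al. (1976) studied the finite-sample problem and the structure of its optimal rules. The same model describes sensors arranged in a line, for which Tay et al. (2008) proved that the error decays subexponentially. These results do not give the sample complexity in terms of the hypotheses and the memory.

The sharpest quantitative results concern the *coin problem*, in which $n$ tosses have bias $+\varepsilon$ or $-\varepsilon$. With a constant number of states, the smallest detectable bias is an inverse power of $\log n$ (Brody and Verbin, 2010; Steinberger, 2013). Bias of order $n^{-1/2}$ requires polynomially many states (Braverman et al., 2020). Closest to our work, Braverman et al. (2021) found a threshold for $\varepsilon=n^{-\alpha}$: $O(\log n)$ states suffice if $\alpha<1/3$, and $n^{\Omega(1)}$ states are needed if $\alpha>1/3$. This determines the number of bits up to a constant factor, and hence the number of states only up to a power.

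For other constraints, results are available for arbitrary pairs of distributions. Canonne et al. (2019) characterized the sample complexity under differential privacy, and Pensia et al. (2024) showed that compressing each sample costs at most a logarithmic factor. To our knowledge, no such characterization was known for memory. Table 1 summarizes the one obtained here.

**Table 1.** Samples needed by a tester with $w$ states. Here $\Lambda=\log(1/\delta)$, and $D$ and $\Psi$ are given in Definition 2.

| Hypotheses | Memory | Sample complexity | Source |
|---|---|---|---|
| Any pair | Unlimited | $\Theta(\Lambda/D)$ | Classical |
| Coins, constant error | $O_\eta(\log(1/\varepsilon))$ | At most $\varepsilon^{-3-\eta}$ | Braverman et al. (2021) |
| Coins, constant error | $\varepsilon^{-o(1)}$ | At least $\varepsilon^{-3+o(1)}$ | Braverman et al. (2021) |
| Any pair | Any $w$ | $\Omega(\Lambda/\Psi(\max\{1,w/\Lambda\}))$ | Theorem 1 |
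| Any pair | $w\ge C(\Lambda+\log^2(2/D))$ | $\Theta(\Lambda/\Psi(w/\Lambda))$ | Theorems 1 and 3 |
| Coins | $w\ge C(\Lambda+\log^2(2/\varepsilon))$ | $\Theta(\Lambda/\varepsilon^2+\Lambda^2/(w\varepsilon^3))$ | Section 4.1 |

We make three contributions.

- We prove a lower bound for every memory size and error level. It is expressed through a truncated divergence, which discounts samples whose evidence is too weak to be recorded.
- We construct a multiscale accumulator that matches this bound. It uses logarithmically many scales, yet loses only a constant factor over all of them together.
- We derive the tradeoff for concrete pairs. For example, bias $n^{-\alpha}$ with $1/3<\alpha<1/2$ takes $(3\alpha-1)\log_2n+O(1)$ bits. At the threshold $\alpha=1/3$, $O(\log^2n)$ states suffice.

As in the work on the coin problem, the update rule may depend on the time index. A separate literature requires a time-invariant rule (Hellman and Cover, 1970; see the survey of Berg et al., 2024). Our lower bound also applies to that model. Our upper bound uses the time index.

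## 2 Preliminaries

### 2.1 Testing with Limited Memory

The samples $X_1,\dots,X_n$ are independent. They are all drawn from $P$ or all drawn from $Q$, two distributions on an arbitrary measurable space.

**Definition 1.** A *$w$-state tester* starts at a fixed state $S_0\in\{1,\dots,w\}$. It computes $S_t\in\{1,\dots,w\}$ from $t$, $S_{t-1}$, $X_t$ and fresh randomness. It outputs "$P$" or "$Q$" by a possibly randomized function of $S_n$. We write $n^*(w,\delta)$ for the least $n$ at which some such tester errs with probability at most $\delta$ under each hypothesis.

Only the state carried between samples is charged. Equivalently, the tester is a read-once branching program of width $w$.

### 2.2 The Truncated Divergence

Let $\mu=(P+Q)/2$, and define $r\in[-1,1]$ by $dP=(1+r)d\mu$ and $dQ=(1-r)d\mu$.

**Definition 2.** For $\tau\in[0,1]$ and $v\ge1$, let

$$
D(\tau)=\int_{|r|\ge\tau}r^2\,d\mu,\qquad D=D(0),\qquad \Psi(v)=\sup_{0<\tau\le1}\min\{1,v\tau\}\,D(\tau).
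$$

The squared Hellinger distance $\int(1-\sqrt{1-r^2})\,d\mu$ lies between $D/2$ and $D$. The function $\Psi$ is nondecreasing and is symmetric in $P$ and $Q$.

Since $D(\tau)\ge D-\tau^2$, we have $D(\sqrt{D/2})\ge D/2$. Thus restricting the supremum to $\tau\ge\sqrt{D/2}$ loses at most a factor of two, and

$$
\frac D2\min\left\{1,v\sqrt{D/2}\right\}\le\Psi(v)\le D. \tag{1}
$$

### 2.3 Stochastic Rounding

Let $\Gamma\subset\mathbb R$ be finite and let $x\in[\min\Gamma,\max\Gamma]$. *Rounding $x$ to $\Gamma$* leaves it unchanged if $x\in\Gamma$. Otherwise it replaces $x$ by one of its two neighbors $a<x<b$ in $\Gamma$, with probabilities that preserve the mean (see, e.g., Gupta et al., 2015). The variance added is

$$
(x-a)(b-x)\le\min\left\{\frac{(b-a)^2}{4},\ (b-a)\operatorname{dist}(x,\Gamma)\right\}. \tag{2}
$$

The second bound is standard in analyses of low-precision training (Li and De Sa, 2019).

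## 3 Hypothesis Testing with Limited Memory

This section states the results and explains their proofs. Appendix A specifies the algorithm, and Appendices B and C contain the full proofs. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

**Assumption 1 (Nondegeneracy).** We have $0<D\le1/2$ and $0<\delta\le1/4$.

The upper bound on $D$ excludes nearly singular pairs, for which the classical formula $\Theta(\log(1/\delta)/D)$ also fails. We write $\Lambda=\log(1/\delta)$.

### 3.1 Lower Bound

**Theorem 1.** *Under Assumption 1, for every $w$,*

$$
n^*(w,\delta)\ge\frac{c\,\Lambda}{\Psi(\max\{1,w/\Lambda\})}.
$$

The proof follows the conditional probability of an output as the tester runs. Strong evidence is charged to the quadratic variation of this process. Weak evidence is charged to the distance between two independent runs, which grows whenever the runs meet in a state and then separate. The effect is that a state of probability $q$ can use only evidence of size $|r|\gtrsim q$. Pairwise distances between acceptance probabilities were used as a potential by Braverman et al. (2010) for regular branching programs.

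The confidence enters twice. The tester must make $\Omega(\Lambda)$ units of progress, and it must do so for each of $\Omega(\Lambda)$ relative weightings of the two errors. A given state is useful for essentially only $O(1)$ weightings. The effective memory is therefore $w/\Lambda$.

### 3.2 Multiscale Accumulators

An accumulator with grid spacing $\tau$ records the evidence $D(\tau)$, but needs about $1/\tau$ states. With $s\ll1/\tau$ states, the grid can be that fine only on a fraction $s\tau$ of the range. We move this fine region over time and update the accumulator only when it lies inside.

The difficulty is that the accumulator must be rounded to a coarser grid whenever the fine region moves away. If the region moves quickly, rounding noise overwhelms the signal. If it moves slowly, the accumulator leaves it and the samples are wasted.

We schedule the region using the subdivision identity for the quadratic B-spline (see de Boor, 1978). It writes a bump as an exact sum of eight bumps, each with half the width and a quarter of the height. The factor $8=2^3$ gives the exponent $3$. Because the identity is exact, we can avoid a constant-factor loss at each scale. Braverman et al. (2021) reached the exponent $3+\eta$ for coins by a recursive majority that stores no stack, and our recursion also follows this principle of not storing a stack.

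**Theorem 2.** *Let $D>0$, let $\tau\in[\sqrt{D/2},1]$ satisfy $D(\tau)>0$, and put $\ell=\log(2/\tau)$. For every integer $s\ge10^6\ell$, there is an $s$-state tester that uses at most*

$$
\frac{C\exp(C\ell^2/s)}{\min\{1,s\tau\}\,D(\tau)}
$$

*samples. It outputs "$P$" with probability exactly $1/2$ under $Q$, and with probability at least $1/2+1/1010$ under $P$.*

### 3.3 Confidence Amplification

Repeating this test and counting the votes gives the upper bound.

**Theorem 3.** *Under Assumption 1, if $w\ge C(\Lambda+\log(2/D))$, then*

$$
n^*(w,\delta)\le C\exp\left(\frac{C\log^2(2/D)}{w}\right)\frac{\Lambda}{\Psi(w/\Lambda)},
$$

*and a deterministic tester attains this bound. In particular, if $w\ge C(\Lambda+\log^2(2/D))$, then*

$$
n^*(w,\delta)\asymp\frac{\Lambda}{\Psi(w/\Lambda)}. \tag{3}
$$

The condition for (3) is on the number of states. It corresponds to $O(\log\log(1/\delta)+\log\log(2/D))$ bits. Some such condition is necessary, since a constant number of states needs superpolynomially many samples for coins (Steinberger, 2013).

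Formula (3) contrasts with the result for privacy. Optimal private tests clamp large log-likelihood ratios (Canonne et al., 2019). Under a memory constraint, it is the small log-likelihood ratios that lose their value.

## 4 Examples

Throughout this section, $w$ is in the range of (3).

### 4.1 Coins and Gaussians

Let $P,Q$ be Bernoulli with parameters $(1\pm\varepsilon)/2$, where $\varepsilon\le1/2$. Then $|r|=\varepsilon$ and $\Psi(v)=\varepsilon^2\min\{1,v\varepsilon\}$. Hence

$$
n^*(w,\delta)\asymp\frac{\Lambda}{\varepsilon^2}+\frac{\Lambda^2}{w\varepsilon^3}. \tag{4}
$$

Take $\delta=1/4$, $\varepsilon=n^{-\alpha}$ and $n$ large. For $1/3<\alpha<1/2$, Theorems 1 and 3 show that the least sufficient width is $\Theta(n^{3\alpha-1})$. For $\alpha=1/3$, width $O(\log^2n)$ suffices.

For the Gaussians $\mathcal N(\pm\varepsilon,1)$, we have $r(x)=\tanh(\varepsilon x)$ and $D\asymp\varepsilon^2$. Also $\Psi(v)\le v\int|r|^3d\mu\lesssim v\varepsilon^3$. Together with (1), this gives (4) again.

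### 4.2 General Pairs

By (1), coins are the hardest pairs with a given $D$, up to constants. Thus $O(\Lambda/\sqrt D)$ states always suffice for the unconstrained sample complexity $O(\Lambda/D)$.

Other pairs need much less. For Bernoulli parameters $2p$ and $p$ with $p\le1/4$, we have $D(1/3)\asymp D\asymp p$. So $\Psi(v)\asymp D$ for every $v\ge1$, and there is no penalty.

Intermediate behavior also occurs. Fix $a\in(0,1)$ and an integer $J\ge1$. For $1\le i\le J$, give each of the values $r=\pm2^{-i}$ the $\mu$-mass $\frac14 2^{-(2+a)(J-i)}$, and put the remaining mass on $r=0$. Up to constants depending on $a$, we get $\Psi(v)\asymp4^{-J}(v2^{-J})^a$ for $2\le v\le2^J$. In this range the sample complexity is proportional to $w^{-a}$.

## 5 Conclusion

We characterized the sample complexity of simple hypothesis testing with limited memory, up to universal constants, as a function of the hypotheses, the number of states and the error probability. The characterization holds once $w$ exceeds a constant multiple of $\Lambda+\log^2(2/D)$. Down to order $\Lambda+\log(2/D)$, our bounds differ by the explicit factor in Theorem 3. Below that, we prove only the lower bound. We have not determined the smallest memory at which (3) holds.

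## A Technical Detail

This appendix defines the tester of Theorem 2. The constants are not optimized.

**Score.** Put $\sigma^2=D(\tau)$, $\phi_0=r\mathbf 1\{|r|\ge\tau\}$ and $\phi=\phi_0-\mathbb E_Q\phi_0$. We have $P,Q\le2\mu$, $\int\phi_0^2d\mu=\sigma^2$ and $\int|\phi_0|d\mu\le\sigma^2/\tau$. Therefore

$$
|\phi|\le2,\quad \mathbb E_Q\phi=0,\quad \mathbb E_P\phi=2\sigma^2,\quad \mathbb E_P\phi^2\le8\sigma^2,\quad \mathbb E_P|\phi|\le4\sigma^2/\tau. \tag{5}
$$

**Parameters.** Set

$$
b=\max\left\{1,\frac{80}{s\tau}\right\},\qquad R=3+\left\lfloor\min\left\{\log b,\frac{s}{10^5\ell}\right\}\right\rfloor,\qquad \omega=1+\frac1R,
$$

$$
m=256R,\qquad u=m\left\lfloor\frac{s}{10m}\right\rfloor.
$$

Since $s\ge10^6\ell$, we have $m\le0.004s/\ell$ and $s/20\le u\le s/10$. Let $L\ge0$ be the least integer with $(2/\omega)^L\ge2/(u\tau)$. As $3/2\le2/\omega\le2$,

$$
(2/\omega)^L\le b,\qquad L\le3\log b\le3\ell. \tag{6}
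$$

Finally, set

$$
\lambda=\frac1{2\omega^L},\qquad T_0=\frac{\omega^L4^{-L}}{R\lambda\sigma^2},\qquad T=\lceil T_0\rceil.
$$

The choice of $L$ gives $2^{-L}/u\le\lambda\tau$.

**Spline.** Let

$$
B(y)=\begin{cases}y^2/2,&0\le y\le1,\\ 3/4-(y-3/2)^2,&1\le y\le2,\\ (3-y)^2/2,&2\le y\le3,\\0,&\text{otherwise.}\end{cases}
$$

This function is continuously differentiable, with $|B'|\le1$ and $|B''|\le2$ almost everywhere. It satisfies

$$
\sum_{k\in\mathbb Z}B(y-k)=1,\qquad B(y)=\frac14\sum_{i=0}^3\binom3iB(2y-i). \tag{7}
$$

**Tasks.** A task $\nu=(j,k)$ has level $j$ and local coordinate $y_\nu(x)=2^jx-k$. Its *core* is $\{x:0<y_\nu(x)<3\}$, and its *window* is $\{x:-1\le y_\nu(x)\le4\}$.

The root is $(0,0)$, and tasks at level $L$ are leaves. A task at level $j<L$ has eight children $(j+1,2k+i)$, where $i$ runs through $0,1,1,1,2,2,2,3$. Repeated children count as distinct nodes of the tree. The core and window of a child lie in the core and window of its parent, respectively.

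The *grid* of a task is the intersection of its window with $(2^{-j}/m)\mathbb Z$ if $j<L$, or with $(2^{-L}/u)\mathbb Z$ if $j=L$. These lattices are nested. Let $\Gamma_\nu$ be the union of the grids of $\nu$ and its ancestors.

> **Algorithm 1: Multiscale accumulator**
>
> Set $x=3/2$. Call $\mathrm{Run}(\text{root})$ a total of $R$ times. Output "$P$" with probability $(x+1)/5$.
>
> $\mathrm{Run}(\nu)$:
>
> - If $\nu$ is not a leaf, then for each child $\nu'$ in turn, call $\mathrm{Run}(\nu')$ and round $x$ to $\Gamma_\nu$.
> - If $\nu$ is a leaf, repeat the following $T$ times. Read a sample $X$. With probability $(T_0/T)B(y_\nu(x))$, declare the step *active* and replace $x$ by the rounding of $x+\lambda\phi(X)$ to $\Gamma_\nu$.

An active step starts in $(0,3)$ and has $|\lambda\phi|\le1$. Thus $x$ stays in $[-1,4]$, and every rounding is well defined.

The order of the tasks is fixed, so the time index determines the current leaf $\nu$. Only the position of $x$ in $\Gamma_\nu$ is stored. Roundings between leaves are part of the preceding transition.

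## B Proof of Main Theorems

### B.1 Proof of Theorem 1

We first state a lemma that bounds the cost of one unit of progress.

**Lemma 4.** *Start a tester in state $a_0$ at time $t'$, and fix $t''>t'$. Let $A_t$, for $t'\le t<t''$, be sets of "live" states with $a_0\in A_{t'}$. Let $\zeta$ be the first time that $S_t\notin A_t$, or $t''$ if there is none. Suppose that functions $G_t$ with values in $[0,1]$ satisfy*

$$
\mathbb E_P[G_{t+1}(S_{t+1})\mid S_t=a]\le G_t(a)\quad(a\in A_t),\qquad
\mathbb E_QG_\zeta(S_\zeta)\ge G_{t'}(a_0)+\tfrac12.
$$

*Then, for every $v\ge1$,*

$$
\Psi(v)\sum_{t=t'}^{t''-1}\left(1+\frac1v\sum_{a\in A_t}G_t(a)^{2/3}\right)\ge c.
$$

*The same holds with $P$ and $Q$ exchanged.*

Appendix C.1 proves the lemma.

Fix an $n$-sample tester with both errors at most $\delta$. Put $v=\max\{1,w/\Lambda\}$, so that $w/v\le\Lambda$. For the tester started in state $a$ at time $t$, let

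- $f_t(a)$ be the probability of output "$P$" when the remaining samples come from $Q$;
- $g_t(a)$ be the probability of output "$Q$" when they come from $P$.

Then $f_t(S_t)$ is a $Q$-martingale and $g_t(S_t)$ is a $P$-martingale. Both start at most at $\delta$, and $f_n+g_n=1$.

Suppose first that $\Lambda\le100$. Apply Lemma 4 with $G=g$ and all states live. The required increase is at least $1-2\delta\ge1/2$. We obtain $101\,n\Psi(v)\ge c$, which proves the theorem in this case. From now on, assume $\Lambda>100$.

**Dividing time into blocks.** Fix an integer $k\in[0,\Lambda/2]$, and define

$$
z_t=e^kg_t,\qquad M_t=\min_a\max\{f_t(a),z_t(a)\}.
$$

We have $M_0\le\sqrt\delta$ and $M_n\ge1/2$. Both $P$ and $Q$ dominate the measure $(1-|r|)\mu$, whose mass is at least $1-\sqrt D$. Hence $f_t(a)+z_t(a)\ge(1-\sqrt D)M_{t+1}$ for every $a$. Since $D\le1/2$,

$$
M_{t+1}\le7M_t. \tag{8}
$$

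In particular, $M_t>0$ for all $t$, and we may define

$$
\rho_{t,k}(a)=\frac{\min\{f_t(a),z_t(a)\}}{\max\{f_t(a),z_t(a)\}}.
$$

Let $\theta_i=16^i\sqrt\delta$, and let $I$ be the largest integer with $\theta_I<1/2$. Then $I\ge c\Lambda$. For $0\le i\le I$, let $t_i<n$ be the last time at which $M_t\le\theta_i$. By (8), $t_0<t_1<\dots<t_I$.

We claim that for each $i<I$,

$$
\Psi(v)\sum_{t=t_i}^{t_{i+1}}\left(2+\frac1v\sum_a(16\rho_{t,k}(a))^{2/3}\right)\ge c. \tag{9}
$$

Write $\theta=\theta_i$. At every time after $t_i$, every state has $\max\{f,z\}>\theta$. At time $t''=t_{i+1}+1$, every state has $\max\{f,z\}>16\theta$. There are two cases.

*Case 1: some state at a time in $(t_i,t_{i+1}]$ has $\max\{f,z\}\le4\theta$ and $\min\{f,z\}<\theta/4$.*

Suppose that the smaller value is $z$. The other possibility is handled by exchanging $(f,Q)$ with $(z,P)$. Start at this state. Call a state live if $f\le16\theta$ and $z\le\theta$, and take $G=\min\{1,z/\theta\}$.

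The process $G$ is a $P$-supermartingale and starts below $1/4$. At the stopping time, either $f>16\theta$ or $G=1$. By the maximal inequality for nonnegative martingales, the first event has $Q$-probability at most $1/4$. Thus Lemma 4 applies.

Every live state has $z\le\theta<f\le16\theta$, so $G\le16\rho_{t,k}$. This proves (9).

*Case 2: there is no such state.*

Start at a state attaining $M_{t_i}$, and make it the only live state at time $t_i$. At later times, call a state live if $\max\{f,z\}\le4\theta$. Take $G=\min\{1,z/(4\theta)\}$.

Again $G$ is a $P$-supermartingale, and it starts at most at $1/4$. At the stopping time, either $G=1$ or $f>4\theta$. The latter event has $Q$-probability at most $1/4$. Thus Lemma 4 applies.

Every live state after time $t_i$ has $\min\{f,z\}\ge\theta/4$, so $G\le1\le16\rho_{t,k}$. The starting state contributes at most $1/v\le1$. This proves (9) in the second case.

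**Summing over blocks and weightings.** If $f_t(a)g_t(a)>0$, then

$$
\rho_{t,k}(a)=\exp\left(-\left|k-\log\frac{f_t(a)}{g_t(a)}\right|\right).
$$

Otherwise $\rho_{t,k}(a)=0$. In both cases, $\sum_k\rho_{t,k}(a)^{2/3}\le5$.

For a fixed $k$, each time belongs to at most two blocks. Summing (9) over $i$ and $k$ therefore gives

$$
c\Lambda^2\le Cn\Psi(v)\left(\Lambda+\frac wv\right)\le2Cn\Psi(v)\Lambda.
$$

This proves Theorem 1. ∎

### B.2 Proof of Theorem 2

**Memory and samples.** By (6), the number of states is at most

$$
(5m+1)L+5u+1\le18m\ell+s/2+1\le s.
$$

Using $2^L\le\omega^Lb$, the number of samples is

$$
R8^LT\le R8^L+\frac{2\omega^{2L}2^L}{\sigma^2}\le\omega^{3L}\,\frac b{\sigma^2}\,(Rb^2\sigma^2+2).
$$

The last factor is bounded. Indeed, if $b=1$, then $R=3$ and $\sigma^2\le1$. If $b>1$, then $R\le s$, and $\sigma^2\le D\le2\tau^2$ gives $b^2\sigma^2\le2\cdot80^2/s^2$.

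Also,

$$
\omega^{3L}\le\exp\left(\frac{9\log b}{R}\right)\le\exp\left(9+\frac{C\ell^2}{s}\right),\qquad b\le\frac{80}{\min\{1,s\tau\}}.
$$

These estimates give the stated sample bound.

**Output probabilities.** Under $Q$, the accumulator is a martingale. Its final mean is $3/2$, so the output is "$P$" with probability $1/2$.

All remaining expectations in this proof are under $P$. Let $N$ be the number of active steps. By (5), the probability of output "$P$" is

$$
\frac12+\frac25\lambda\sigma^2\,\mathbb EN. \tag{10}
$$

To bound $\mathbb EN$ from below, we assign a potential to the work that remains. Put $\gamma=1/(48R)$, and for a task $\nu$ at level $j$ define

$$
U(y)=B(y)-\gamma\big(B(y-1)+B(y+1)\big),\qquad U_\nu(x)=\omega^j4^{-j}U(y_\nu(x)).
$$

The next two lemmas are proved in Appendices C.2 and C.3.

**Lemma 5.** *For a task $\nu$ at level $j<L$ and every $x$,*

$$
\sum_{\nu'\text{ child of }\nu}U_{\nu'}(x)\ge U_\nu(x)+\frac{\omega^j4^{-j}}{384R}\,\mathbf 1\{x\text{ is in the core of }\nu\}.
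$$

**Lemma 6.** *Under $P$, conditionally on the past and on the step being active, the change in $x$ has mean $2\lambda\sigma^2$ and second moment at most $20\lambda^2\sigma^2$.*

We maintain a function $\Phi$ along the schedule. Initially $\Phi=RU_{\rm root}$, with one term for each call of the root. It is updated as follows.

- When a non-leaf task starts, replace its term by the terms of its eight children.
- When a leaf $\nu$ starts, replace its term by $\omega^L4^{-L}B(y_\nu(\cdot))$. Remove a $1/T$ share of this original amount just before each of the leaf's $T$ steps.

At each stage $\Phi$ is a deterministic function, and at the end it is zero. It contains at most $R$ terms at level $0$ and at most eight at each other level. We have $|U'|\le2$, $|U''|\le3$, $\omega\le4/3$ and $R\ge3$. Hence, whenever no term has level above $j$,

$$
\begin{aligned}
\|\Phi'\|_\infty&\le2R+16\sum_{i\ge1}(\omega/2)^i\le13R,\\
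\|\Phi''\|_\infty&\le3R+24\sum_{i=1}^j\omega^i\le3R+24(R+1)\omega^j\le35R\omega^j.
\end{aligned} \tag{11}
$$

We now account for every change in $\mathbb E\Phi(x)$.

**Subdivision pays for rounding.** Consider a call of a task $\nu$ at level $j<L$. Let $p_\nu$ be the probability that $x$ is in its core when the call starts. By Lemma 5, starting the call increases $\mathbb E\Phi(x)$ by at least

$$
\frac{p_\nu\,\omega^j4^{-j}}{384R}. \tag{12}
$$

The call performs eight roundings to $\Gamma_\nu$, one after each child. At the start of the call, $x\in\Gamma_\nu$. If $x$ is then outside the core, no step in the call is active and these roundings do nothing.

Otherwise, just before each rounding, $x$ is either already in $\Gamma_\nu$ or lies in the window of a child. In that window the gaps of $\Gamma_\nu$ are at most $2^{-j}/m$. By (2), the rounding has variance at most $4^{-j}/(4m^2)$.

At these moments no term of $\Phi$ has level above $j+1$. Since rounding is unbiased, Taylor's theorem and (11) bound the total loss from the eight roundings by

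$$
p_\nu\cdot8\cdot\frac12\cdot35R\omega^{j+1}\cdot\frac{4^{-j}}{4m^2}\le\frac{47R\,p_\nu\,\omega^j4^{-j}}{m^2}.
$$

As $m=256R$, this is at most the gain (12).

**Leaf steps.** Starting a leaf does not decrease $\Phi$, because $U\le B$.

Consider one step, and let $p=(T_0/T)B(y_\nu(x))$ be its conditional probability of being active. Removing the share for this step decreases $\Phi(x)$ by

$$
\frac{\omega^L4^{-L}B(y_\nu(x))}{T}=pR\lambda\sigma^2.
$$

By Lemma 6 and (11), the move causes a further expected decrease of at most

$$
p\left(13R\cdot2\lambda\sigma^2+\frac12\cdot35R\omega^L\cdot20\lambda^2\sigma^2\right)=201\,pR\lambda\sigma^2.
$$

**Conclusion.** The initial potential is $RU(3/2)\ge R/2$, and the final potential is zero. Adding all the changes gives

$$
R/2\le202R\lambda\sigma^2\,\mathbb EN.
$$

By (10), the output is "$P$" with probability at least $1/2+1/1010$. ∎

### B.3 Proof of Theorem 3

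Put $v=w/\Lambda$ and $E=\exp(C\log^2(2/D)/w)$. By Section 2.2, there is $\tau\in[\sqrt{D/2},1]$ with

$$
\min\{1,v\tau\}D(\tau)\ge\Psi(v)/4.
$$

For this $\tau$, we have $\ell=\log(2/\tau)\le\min\{\log(2/D),1/\tau\}$. Choose

$$
s=\left\lfloor\min\{w/2,\ 2\cdot10^6/\tau\}\right\rfloor.
$$

Then $s\ge10^6\ell$. Since $\tau\ell^2$ is bounded, $\ell^2/s\lesssim1+\ell^2/w$. Theorem 2 therefore gives an $s$-state test of length

$$
n_0\lesssim\frac{E}{\min\{1,s\tau\}D(\tau)}.
$$

Run this test $K=\lceil C\Lambda\rceil$ times on fresh samples. Output "$P$" if at least $(1/2+1/2020)K$ runs vote for $P$. By Hoeffding's inequality, both errors are at most $\delta/2$.

To stay within $w$ states, divide the counter values $\{0,\dots,K\}$ into groups of at most $h=\lfloor w/(2s)\rfloor$ consecutive values. In each of $K$ rounds, give every group a slot of $n_0$ samples, going from the highest group to the lowest. During a slot, the tester runs the test and adds its vote if its counter belongs to that group. Otherwise it keeps its counter and ignores the samples.

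The counter never decreases, so the tester runs exactly one test per round. Its slot is determined by earlier samples and randomness, so the votes are independent and identically distributed. The number of states is at most $K+1+hs\le w$.

Since $h\ge w/(4s)$, there are $O(1+s/v)$ groups. The total number of samples is thus at most

$$
\frac{CE\Lambda}{D(\tau)}\left(\frac1{\min\{1,s\tau\}}+\frac{s/v}{\min\{1,s\tau\}}\right).
$$

For the first term, $\min\{1,s\tau\}\gtrsim\min\{1,w\tau\}\ge\min\{1,v\tau\}$. The second term is $O(1/(v\tau))$, because $s\tau\le2\cdot10^6$. The total is therefore $O(E\Lambda/\Psi(v))$.

The sum of the two errors is at most $\delta$. Some fixed choice of the randomness at all steps does no worse, and this choice defines a deterministic $w$-state tester. Finally, (3) follows by combining the upper bound with Theorem 1. ∎

## C Technical Proofs

### C.1 Proof of Lemma 4

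For a live pair $(t,a)$, let $q=Q(\zeta>t,\,S_t=a)$ and $G=G_t(a)$. Let

$$
\Delta=G_{t+1}(S_{t+1})-G_t(a)
$$

be the increment from this pair. It is a function of the next sample and fresh randomness. Define

$$
d=\mathbb E_Q\Delta,\qquad H=\frac{\Delta^2}{(G+|\Delta|)^{2/3}},
$$

with $H=0$ if $\Delta=0$. Sums without an index run over live pairs with $q>0$.

By hypothesis, $\sum qd\ge1/2$. Put $W=\sum q\,d_+$. Then $W\ge1/2$ and $\sum q\,d_-\le W$. Let $Y_t=G_{t\wedge\zeta}(S_{t\wedge\zeta})$, which lies in $[0,1]$.

**Quadratic variation.** The second derivative of $y^{4/3}$ is $\frac49y^{-2/3}$. Hence

$$
(G+\Delta)^{4/3}\ge G^{4/3}+\tfrac43G^{1/3}\Delta+\tfrac29H.
$$

Telescoping $\mathbb E_QY_t^{4/3}$ gives

$$
\sum q\,\mathbb E_QH\le\tfrac92\left(1+\tfrac43W\right)\le15W. \tag{13}
$$

**Collisions.** Let $Y'$ be an independent copy of $Y$ under $Q$. Condition on both runs up to time $t$. Let $d,d'$ be their drifts, with drift zero for a stopped run. By Jensen's inequality, the expected increase of $|Y_t-Y'_t|$ is at least $-|d|-|d'|$.

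If neither run has stopped and both occupy the same state, the expected increase is

$$
\mathbb E_Q|\Delta-\Delta'|\ge\mathbb E_Q|\Delta-d|\ge\mathbb E_Q|\Delta|-|d|.
$$

For a given live pair, this event has probability $q^2$. Telescoping gives

$$
\sum q^2\,\mathbb E_Q|\Delta|\le1+2\sum q|d|\le1+4W\le6W. \tag{14}
$$

**Drift.** Fix $\eta=1/168$. We claim that, pointwise,

$$
|r\Delta|\le\eta q|\Delta|+\eta H+\frac{G^{2/3}}{\eta}\,r^2\mathbf 1\{|r|\ge\eta q\}+\frac{8r^4}{\eta^3}. \tag{15}
$$

If $|r|<\eta q$ or $\Delta=0$, the first term suffices. Otherwise there are two cases.

- If $|\Delta|\le G$, then $H\ge\Delta^2/(2G)^{2/3}$. The arithmetic–geometric mean inequality gives $|r\Delta|\le\eta H+G^{2/3}r^2/\eta$.
- If $|\Delta|>G$, then $H\ge|\Delta|^{4/3}/2$. When $|r|\le(\eta/2)|\Delta|^{1/3}$, we get $|r\Delta|\le\eta H$. Otherwise $|\Delta|<8|r|^3/\eta^3$, so $|r\Delta|\le8r^4/\eta^3$.

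This proves (15).

Since $\mathbb E_P\Delta\le0$, we have $d\le\mathbb E_Q\Delta-\mathbb E_P\Delta\le2\mathbb E_\mu|r\Delta|$. On $\{|r|\le1/2\}$ we have $\mu\le2Q$. On its complement, $|r\Delta|\le8r^4$. Consequently,

$$
d_+\le4\mathbb E_Q|r\Delta|+16\int r^4d\mu.
$$

Moreover,

$$
\int r^4d\mu=\int_0^12\tau D(\tau)\,d\tau\le2\Psi(1)\le2\Psi(v).
$$

Using (15) and $Q\le2\mu$, we obtain

$$
d_+\le4\eta q\,\mathbb E_Q|\Delta|+4\eta\,\mathbb E_QH+C\big(G^{2/3}D(\eta q)+\Psi(v)\big).
$$

Multiply by $q$ and sum. By (13) and (14), the first two terms contribute at most $84\eta W=W/2$. Therefore

$$
\frac14\le\frac W2\le C\sum\big(G^{2/3}qD(\eta q)+q\Psi(v)\big).
$$

Definition 2 gives $qD(\eta q)\le\Psi(v)(q+1/(\eta v))$. Since $G\le1$, and the probabilities $q$ sum to at most one at each time, the lemma follows. Exchanging $P$ and $Q$ only changes the sign of $r$. ∎

### C.2 Proof of Lemma 5

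Write $y=y_\nu(x)$, and put

$$
V(y)=B(y-1)+B(y+1),\qquad \widetilde V(y)=B(y-\tfrac12)+B(y+\tfrac12).
$$

Applying (7) at $y$ and at $y\pm1/2$ gives

$$
\sum_{\nu'}U_{\nu'}(x)-U_\nu(x)=\omega^j4^{-j}\gamma\,\big[48B(y)+V(y)-\omega\widetilde V(y)\big].
$$

It suffices to show that the bracket is nonnegative everywhere and at least $1/8$ on $[0,3]$. The bracket is symmetric about $3/2$, and $\omega\le4/3$.

- For $y\le0$, we have $V(y)=(y+1)_+^2/2$ and $\widetilde V(y)=(y+1/2)_+^2/2$. Thus $V\ge4\widetilde V$, and the bracket is nonnegative.
- For $0\le y\le1/4$, we have $V\ge1/2$ and $\widetilde V\le9/32$. The bracket is at least $1/2-3/8=1/8$.
- For $1/4\le y\le3/2$, we have $B\ge1/32$, and $\widetilde V\le1$ by (7). The bracket is at least $3/2-4/3\ge1/8$.

Since $\gamma/8=1/(384R)$, the lemma follows. ∎

### C.3 Proof of Lemma 6

Let $\xi=\lambda\phi(X)$. The activation is independent of $X$ given the past, and rounding is unbiased. The mean is therefore $2\lambda\sigma^2$ by (5).

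At an active step, $x$ lies in the core of the leaf and in the cores of all its ancestors. Since the lattices are nested, it also lies on the grid of the leaf.

If $|\xi|\le2^{-L}$, then $x+\xi$ lies in the window of the leaf. The spacing there is $2^{-L}/u\le\lambda\tau$. By (2), the rounding variance is at most $\lambda\tau|\xi|$.

Otherwise, since $|\xi|\le1$, there is a level $j<L$ with $2^{-j-1}<|\xi|\le2^{-j}$. Then $x+\xi$ lies in the window of the ancestor at level $j$. The gaps there are at most $2^{-j}\le2|\xi|$, so the rounding variance is at most $\xi^2$.

By (5), the second moment of the change in $x$ is at most

$$
2\,\mathbb E_P\xi^2+\lambda\tau\,\mathbb E_P|\xi|\le16\lambda^2\sigma^2+4\lambda^2\sigma^2=20\lambda^2\sigma^2.\qquad∎
$$
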